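# One Drift Step per Epoch: A Short Proof for the Dynamic Capacity Region of Multiplayer Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ agents repeatedly play an unknown game, see only their own rewards, and exchange messages over a connected graph. Agent $n$ needs an average reward of $\lambda_n$, and its accumulated shortfall is its quality of service (QoS) regret. Bistritz and Bambos (NeurIPS 2022) gave a distributed algorithm, working in epochs of length $E$, whose expected QoS regret is $O(E)$ on average over time and $O(\sqrt{Et})$ at turn $t$. This holds for every target that lies an explicit margin $\varepsilon_E$ inside the dynamic capacity region. We give a short proof of their theorem, for the same algorithm and the same margin. It has two steps: a count of round-robin turns that bounds the learning loss of an epoch, and one drift inequality per epoch that telescopes to both guarantees. The only outside result we use is Hoeffding's inequality. The bounds come out slightly stronger, since the constant in $O(\sqrt{Et})$ no longer depends on the target.

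## 1 Introduction

Picture wireless devices that share a few channels, each of which has been promised some throughput. It may be that no fixed assignment of channels keeps all the promises, while a rotation between assignments does. The targets that rotation can support form the dynamic capacity region. Bistritz and Bambos [1] showed that agents can achieve this region in any finite game, with bandit feedback and local communication. Their algorithm weights each agent by its current shortfall, freezes the weights for an epoch, and spends the epoch learning which action profile has the largest weighted reward.

The analysis in [1] is much longer than this description. It measures the drift of a Lyapunov function turn by turn, so it must repeatedly convert between current and frozen weights. It also measures the learning loss profile by profile, so it must sort the profiles by their gaps and track the delayed samples of each.

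*Our aim is to prove the main theorem of [1] in full without either kind of bookkeeping.*

### 1.1 Our Contributions

We prove Theorem 2 of [1] and its asymptotic form, Theorem 1. Three changes shorten the argument.

1. **The drift is taken over a whole epoch.** The frozen weights are then exactly the coefficients of the linear term of the drift. This removes the turn-by-turn max-weight benchmark and all three conversions of weights inside the drift [1, Lemma 2, (44), (45)]. A one-line inequality replaces the four cases of [1, Lemma 1].

2. **The learning loss is counted by time.** With $S$ candidate profiles, every survivor gains a sample every $S$ turns, so one bound covers whichever profile is played. The delay only shifts the clock. We need no bound on the number of plays of each profile, no split by gap size, and no count of pending samples [1, (31)–(35)].

3. **The last value of the Lyapunov function is kept.** The telescoped sum that bounds the time average then also gives the $O(\sqrt{Et})$ bound. This replaces the separate argument by contradiction in [1, Section 11.5]. It also removes the factor $\delta^{-1/2}$ that this argument incurs, where $\delta$ is the slack of the target.

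We use no lemma from [1] and no existing regret or stability theorem. The extension to random communication graphs in the appendix of [1] is a separate result, which we do not treat.

### 1.2 Related Work

The model, the algorithm and the theorem are due to [1], which contains the only earlier proof that we know of. We keep its elementary estimate for the random list of profiles. Our other tools are classical, and our contribution is the shorter route through them.

Max-weight scheduling originates in [2]. Our Lyapunov function, like that of [1], is a squared distance to the negative orthant, as in Blackwell's approachability argument [3]. The connection between max-weight and approachability is explained in [4], and approachability in blocks appears in [5]. Multi-slot drift, and deriving both strong and mean rate stability from one telescoped sum, are standard in Lyapunov optimization [6]. The closest precedents for our drift step are [7, 8], which restart a bandit algorithm in each frame with frozen queue lengths. They study link scheduling with real queues and different learning algorithms.

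Successive elimination is due to [9]. The analysis of its delayed version in [1] follows the gap-dependent proof of [10]. The discussion in [10] already notes that collecting $m$ samples from each of $K$ arms under delay $d$ takes about $Km+d$ rounds. We combine this observation directly with the usual summation of confidence radii (see [11]).

## 2 Problem Formulation

In a game $\mathcal G$, each agent $n\in\{1,\dots,N\}$ chooses one of $K$ actions at every turn $t=1,\dots,T$. The resulting profile $\boldsymbol a(t)$ produces a reward vector $\boldsymbol r(t)\in[0,1]^N$, of which agent $n$ sees only $r_n(t)$. Given $\boldsymbol a(t)$ and the past, $\boldsymbol r(t)$ has mean $\boldsymbol\mu(\boldsymbol a(t))$, for an unknown function $\boldsymbol\mu$. This includes the independent noise model of [1]. Agent $n$ has a target $\lambda_n\ge0$. We write $x^+=\max\{x,0\}$, denote by $\Delta^k$ the set of probability vectors of length $k$, and use natural logarithms.

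**Definition 1.** For $\varepsilon\ge0$, let $C_\varepsilon(\mathcal G)$ be the set of targets $\boldsymbol\lambda$ for which some distribution $\boldsymbol p$ on profiles satisfies $\sum_{\boldsymbol a}p(\boldsymbol a)\mu_n(\boldsymbol a)>\lambda_n+\varepsilon$ for all $n$. The dynamic capacity region is $C(\mathcal G)=C_0(\mathcal G)$.

**Definition 2.** After $t$ turns, agent $n$ has QoS regret
$$R_n(t)=\Big(\lambda_nt-\sum_{\tau=1}^t r_n(\tau)\Big)^+.$$

The asymptotic form of the result is as follows.

**Theorem 1** ([1, Theorem 1])**.** *Let $\boldsymbol\lambda\in C(\mathcal G)$. Run Algorithm 1 on a connected graph $G$ of diameter $d(G)$, with delay parameter $d(G)\le D=O(d(G))$ and an epoch length that satisfies $E_T\to\infty$ and $E_T/T\to0$. For all sufficiently large $T$, all $n$ and all $t\le T$,*
$$\frac1T\sum_{\tau=0}^{T-1}\mathbb E\{R_n(\tau)\}=O(E_T),\qquad \mathbb E\{R_n(t)\}=O\big(\sqrt{E_Tt}\big).$$
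*Each agent broadcasts $O(d(G))$ numbers per turn.*

## 3 Dynamic Multiplayer Bandit Algorithm

We restate the algorithm of [1], writing $S$, $D$ and $b_n$ for its $S_E$, $D_E$ and $b_{1,n}$. Two conventions come from the text that accompanies its pseudocode. The list is exhaustive when $S=K^N$ [1, Sections 3.2 and 10.1], and a delayed sample is credited to the list entry that produced it [1, Section 3.2 and (25)].

---

**Algorithm 1** (Bistritz and Bambos [1])

**Parameters:** An epoch length $E$, a delay parameter $D\ge d(G)$, a constant $S_0>0$, and a row-stochastic matrix $W$ with $w_{n,m}>0$ exactly when $n,m$ are equal or adjacent in $G$. Let
$$S=\min\{\lceil S_0\log E\rceil,K^N,E\},\qquad b_n=(W^D)_{1,n},\qquad \rho(v)=\sqrt{\frac{2\log E}{\max\{v,1\}}}.$$

**In epoch $e=0,1,\dots$, which consists of turns $eE+1,\dots,(e+1)E$:**

1. **Freeze.** Agent $n$ stores $R_n^e=R_n(eE)$. The agents start computing $Q_e=\sum_nb_nR_n^e$ as in Section 3.1.

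2. **List.** Each agent draws $S$ actions independently and uniformly, which defines profiles $\boldsymbol a^1,\dots,\boldsymbol a^S$. If $S=K^N$, the agents list all profiles instead. All indices $1,\dots,S$ start out active and without samples.

3. **At each turn $t$ of the epoch:**

   (a) **Play** $\boldsymbol a^i$, where $i$ is the next active index in cyclic order. Start computing $\sum_nb_nR_n^er_n(t)$, which is recorded as a sample of $i$ at turn $t+2D$ if the epoch is still running.

   (b) **Estimate.** Give each index $k$ the interval $\hat\mu_k\pm Q_e\rho(v_k)$. Here $v_k$ is the number of its recorded samples and $\hat\mu_k$ is their mean, or $0$ if there are none.

   (c) **Test.** If $i$ is the largest active index, delete every active index whose interval lies strictly below the interval of another active index.

---

### 3.1 Communication

To compute $\sum_nb_n\theta_n$ from local values $\theta_n$, the agents apply $\boldsymbol\theta\leftarrow W\boldsymbol\theta$ for $D$ turns. Agent 1 then holds the sum, and $D$ turns of forwarding deliver it to everyone. There are $O(D)$ such computations in progress at a time, so each agent broadcasts $O(D)$ numbers per turn.

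The weights satisfy
$$\sum_nb_n=1,\qquad b_n\ge\beta:=\min_{i,j}\big(W^{d(G)}\big)_{i,j}>0.\tag{1}$$
Indeed, $\beta>0$ because $G$ is connected and $W$ has a positive diagonal. The first row of $W^D=W^{D-d(G)}W^{d(G)}$ is a convex combination of the rows of $W^{d(G)}$, which gives (1).

### 3.2 Distributed Successive Elimination

All agents learn $Q_e$ before the first sample arrives, and nothing can be deleted until then. They receive identical samples, so they make identical deletions and act as a single learner on the list.

This learner advances at least one position per turn around the cycle $1,\dots,S$. It skips only deleted indices, and it runs a test whenever it wraps around. Hence:

> **Round-robin property.** Any $S$ consecutive turns of an epoch contain a test, and a play of every index that is still active after them.

### 3.3 QoS Regret Guarantees

As in [1], define
$$m^*=\min_{\boldsymbol\alpha\in\Delta^N}\left|\Big\{\boldsymbol a:\ \boldsymbol\alpha\cdot\boldsymbol\mu(\boldsymbol a)\ge\max_{\boldsymbol a'}\boldsymbol\alpha\cdot\boldsymbol\mu(\boldsymbol a')-\frac{\log E}{\sqrt E}\Big\}\right|\ge1,$$
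$$\varepsilon_E=\frac{33(S_0+1)\log E}{\sqrt E}+\frac{2D}{E}+E^{-S_0m^*/K^N},\tag{2}$$
$$\delta=\max_{\boldsymbol p}\min_n\Big(\sum_{\boldsymbol a}p(\boldsymbol a)\mu_n(\boldsymbol a)-\lambda_n\Big)-\varepsilon_E.\tag{3}$$
Since rewards are at most $1$, the condition $\boldsymbol\lambda\in C_{\varepsilon_E}(\mathcal G)$ implies $0<\delta\le1$, $\varepsilon_E<1$ and $\lambda_n\le1$ for all $n$.

**Theorem 2** ([1, Theorem 2], with sharper bounds)**.** *Run Algorithm 1 on a connected graph, and let $\boldsymbol\lambda\in C_{\varepsilon_E}(\mathcal G)$. For every $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}\sum_{n=1}^Nb_n\mathbb E\{R_n(t)\}\le E+\frac E\delta\le\frac{1+(2+\varepsilon_E)E}{\delta},\tag{4}$$
*and for all $n$ and $t\le T$,*
$$\mathbb E\{R_n(t)\}\le2\sqrt{Et/b_n}.\tag{5}$$
*In particular:*

*(i) For fixed $E$, we have $\frac1T\sum_{t<T}\sum_n\mathbb E\{R_n(t)\}=O(1)$ (strong stability) and $\mathbb E\{R_n(t)\}=O(\sqrt t)$.*

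*(ii) Suppose that $E_T\to\infty$, $E_T/T\to0$ and $D/E_T\to0$. Then for every $\boldsymbol\lambda\in C(\mathcal G)$ and all large $T$, these two quantities are $O(E_T)$ and $O(\sqrt{E_Tt})$. Thus $\mathbb E\{R_n(T)\}/T\to0$ (mean rate stability).*

The right side of (4) is the bound stated in [1]. The condition $D/E_T\to0$ holds for any fixed $D$. It is implicit in [1], whose proof uses $\varepsilon_{E_T}\to0$.

## 4 QoS Regret Stability Analysis

Theorem 2 rests on two lemmas, which are proved in the appendix. Let $\mathcal F_e$ be the history through turn $eE$, before the list of epoch $e$ is drawn, and let
$$\bar{\boldsymbol r}^{\,e}=\frac1E\sum_{t=eE+1}^{(e+1)E}\boldsymbol r(t)$$
be the average reward vector of that epoch. We let the algorithm continue past turn $T$, so that every epoch is complete. This changes nothing up to turn $T$.

The first lemma says that an epoch is nearly optimal in the direction of its frozen weights.

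**Lemma 1.** *Suppose that $\varepsilon_E<1$. When $Q_e>0$, define $\boldsymbol\alpha\in\Delta^N$ by $\alpha_n=b_nR_n^e/Q_e$. Then*
$$\mathbb E\{\boldsymbol\alpha\cdot\bar{\boldsymbol r}^{\,e}\mid\mathcal F_e\}\ge\max_{\boldsymbol a}\boldsymbol\alpha\cdot\boldsymbol\mu(\boldsymbol a)-\varepsilon_E.$$

This is the only direction that matters if we look at the Lyapunov function only between epochs.

**Lemma 2.** *Let $L_e=\sum_nb_n(R_n^e)^2$. If $\boldsymbol\lambda\in C_{\varepsilon_E}(\mathcal G)$, then*
$$\mathbb E\{L_{e+1}\mid\mathcal F_e\}\le L_e-2\delta EQ_e+E^2.$$

Since $L_0=0$, taking expectations and summing gives, for every $M\ge0$,
$$\mathbb E\{L_M\}+2\delta E\sum_{e=0}^{M-1}\mathbb E\{Q_e\}\le ME^2.\tag{6}$$
Both terms on the left are nonnegative. The second yields (4) and the first yields (5).

## 5 Conclusion

The guarantees of [1] follow from a learning estimate for one epoch and the expansion of one square. The two steps interact only through Lemma 1. Any other learning routine that satisfies this lemma with its own margin therefore also satisfies (4) and (5) with that margin. This may be useful in structured games, where one can hope to search more efficiently than through a uniformly random list.

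# Appendix

## 6 Proof of Lemma 1

We use Hoeffding's inequality in its martingale form [12]: if $\xi_1,\dots,\xi_v$ are martingale differences with values in a fixed interval of length $1$, then $\mathbb P(|\xi_1+\dots+\xi_v|\ge vx)\le2\exp(-2vx^2)$ for all $x>0$.

Put $H=(S_0+1)\log E$. By (2), $\varepsilon_E<1$ forces $E\ge3$ and $H<\sqrt E$. Therefore
$$1\le\log E\le H,\qquad S\le\lceil S_0\log E\rceil\le H<E.\tag{7}$$

Condition on $\mathcal F_e$ and number the turns of the epoch $1,\dots,E$. Divide all samples and intervals by $Q_e$, which affects no test. The samples of index $i$ are now values $\boldsymbol\alpha\cdot\boldsymbol r(t)\in[0,1]$ with mean $f_i=\boldsymbol\alpha\cdot\boldsymbol\mu(\boldsymbol a^i)$, and its interval is $\hat\mu_i\pm\rho(v_i)$. Let $*$ be an index that maximizes $f_i$, and let $f_{\max}=\max_{\boldsymbol a}\boldsymbol\alpha\cdot\boldsymbol\mu(\boldsymbol a)$.

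**The list.** By (7), the list is either exhaustive or consists of $\lceil S_0\log E\rceil$ independent uniform profiles. At least $m^*$ profiles have value within $\log E/\sqrt E$ of $f_{\max}$. The list misses all of them with probability at most $(1-m^*/K^N)^{S_0\log E}\le E^{-S_0m^*/K^N}$. Hence
$$\mathbb E\{f_{\max}-f_*\}\le\frac{\log E}{\sqrt E}+E^{-S_0m^*/K^N}.\tag{8}$$

**The intervals.** Now fix the list. For an index $i$, let $\xi_v$ be the value of $\boldsymbol\alpha\cdot\boldsymbol r(t)-f_i$ at its $v$-th play, or $0$ if there is no such play. Each play is chosen before its reward is drawn, so these are martingale differences in $[-f_i,1-f_i]$. Apply Hoeffding's inequality with $x=\rho(v)$ to all $i\le S$ and $1\le v\le E$. Except with probability $2SE\cdot E^{-4}\le1/E$, the interval of every index $i$ contains $f_i$ throughout the epoch. (For $v_i=0$ this is automatic, as $\rho(0)\ge1$.) Call this the clean event. On it, $*$ is never deleted.

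**The loss.** Assume the clean event, and call $f_*-f_i$ the loss of playing $i$. Set aside the first $2D+2S$ turns, which lose at most $1$ each. Cut the remaining turns into blocks $j=1,2,\dots$ of length $S$, the last one possibly shorter. There are at most $E/S$ blocks.

By the round-robin property, the $S$ turns just before block $j$ contain a test. This test comes after turn $2D+jS$, so the samples of the first $jS$ turns have been recorded. By the same property, they include at least $j$ samples of every index that is still active. Any index $i$ played in block $j$ survived this test, so the estimates at the test satisfy
$$f_i+2\rho(j)\ \ge\ \hat\mu_i+\rho(v_i)\ \ge\ \hat\mu_*-\rho(v_*)\ \ge\ f_*-2\rho(j).$$
Each turn of block $j$ thus loses at most $4\rho(j)$. Since $\sum_{1\le j\le x}j^{-1/2}\le2\sqrt x$, the total loss is at most
$$2D+2S+4S\sum_{1\le j\le E/S}\rho(j)\le2D+2S+8\sqrt{2SE\log E}.\tag{9}$$

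**Adding up.** The total loss never exceeds $E$, so failure of the clean event adds at most $1$ to its expectation. Also, $\boldsymbol r(t)$ and $\boldsymbol\mu(\boldsymbol a(t))$ have the same expectation. Combining (8) and (9), and then using (7),
$$
\begin{aligned}
f_{\max}-\mathbb E\{\boldsymbol\alpha\cdot\bar{\boldsymbol r}^{\,e}\}
&\le\frac{\log E}{\sqrt E}+E^{-S_0m^*/K^N}+\frac{2D+2S+8\sqrt{2SE\log E}+1}{E}\\
&\le\frac{16H}{\sqrt E}+\frac{2D}E+E^{-S_0m^*/K^N}\ \le\ \varepsilon_E.\qquad\blacksquare
\end{aligned}
$$

## 7 Proof of Lemma 2

All real $x,y$ satisfy $(x+y)^+\le|x^++y|$. By Definition 2, this gives
$$R_n^{e+1}\le\big|R_n^e+E(\lambda_n-\bar r_n^{\,e})\big|.$$
Square, multiply by $b_n$, and sum over $n$. Since $|\lambda_n-\bar r_n^{\,e}|\le1$ and $\sum_nb_n=1$,
$$L_{e+1}\le L_e+2E\sum_nb_nR_n^e(\lambda_n-\bar r_n^{\,e})+E^2.\tag{10}$$
If $Q_e=0$, the sum in (10) vanishes and we are done. Otherwise it equals $Q_e\,\boldsymbol\alpha\cdot(\boldsymbol\lambda-\bar{\boldsymbol r}^{\,e})$. Let $\boldsymbol p$ attain the maximum in (3). A maximum over profiles is at least their $\boldsymbol p$-average, so Lemma 1 gives
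$$\mathbb E\{\boldsymbol\alpha\cdot\bar{\boldsymbol r}^{\,e}\mid\mathcal F_e\}\ge\sum_{\boldsymbol a}p(\boldsymbol a)\,\boldsymbol\alpha\cdot\boldsymbol\mu(\boldsymbol a)-\varepsilon_E\ge\boldsymbol\alpha\cdot\boldsymbol\lambda+\delta.$$
The sum in (10) therefore has conditional expectation at most $-\delta Q_e$. $\blacksquare$

## 8 Proof of Theorems 1 and 2

A QoS regret grows by at most $1$ per turn, so
$$R_n(t)\le R_n^e+\min\{t,E\}\qquad\text{for }e=\lfloor t/E\rfloor.\tag{11}$$

**The time average.** Let $M=\lceil T/E\rceil$. By (11),
$$\frac1T\sum_{t=0}^{T-1}\sum_nb_n\mathbb E\{R_n(t)\}\le E+\frac ET\sum_{e=0}^{M-1}\mathbb E\{Q_e\}.$$
If $M=1$, the last term is zero because $Q_0=0$. Otherwise $ME\le2T$, and (6) bounds it by $\frac ET\cdot\frac{ME}{2\delta}\le\frac E\delta$. This proves the first inequality in (4), and the second holds because $\delta\le1$.

**A single turn.** For $e=\lfloor t/E\rfloor$, Jensen's inequality and (6) give
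$$b_n\big(\mathbb E\{R_n^e\}\big)^2\le\mathbb E\{L_e\}\le eE^2\le Et.$$
Together with (11) and $\min\{t,E\}\le\sqrt{Et}\le\sqrt{Et/b_n}$, this proves (5).

**The asymptotic statements.** Part (i) follows from (4), (5) and $b_n\ge\beta$. For part (ii), let $\delta_0$ be the max-min in (3), which is positive since $\boldsymbol\lambda\in C(\mathcal G)$. As $m^*\ge1$, (2) gives $\varepsilon_{E_T}\to0$. For large $T$ we thus have $\delta\ge\delta_0/2$, and in particular $\boldsymbol\lambda\in C_{\varepsilon_{E_T}}(\mathcal G)$. Now (1), (4) and (5) give
$$\frac1T\sum_{t=0}^{T-1}\sum_n\mathbb E\{R_n(t)\}\le\frac{4E_T}{\beta\delta_0},\qquad\mathbb E\{R_n(t)\}\le2\sqrt{E_Tt/\beta},$$
where $\beta$ and $\delta_0$ do not depend on $T$. This proves part (ii). Theorem 1 follows from part (ii) and the message count in Section 3.1. $\blacksquare$
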